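# Nearly Tight Generalization Bounds For Jacobian-Bounded ReLU Networks With Logarithmic Dependence On The Spectral Norm Product

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin bounds for deep networks scale with the product $\Pi$ of the spectral norms, and a common remedy is to replace $\Pi$ by a bound on the Jacobians. For depth $D$, width $p$, rank $r$ and $m$ samples, this gives the rate $\sqrt{Dpr/m}$. We determine how far this rate can be improved for bias-free ReLU networks on the unit ball whose sub-networks are all globally $B$-Lipschitz. The answer still depends on $\Pi$, but only through $\Lambda=\min\{D,1+\ln\Pi\}$. We prove that the Rademacher complexity is

$$\widetilde O\Big(B^3\sqrt{Dr\min\{p,\,r\Lambda^2\}/m}\Big).$$

For every $\varepsilon>0$, we construct networks that attain the square-root term up to a factor $O_\varepsilon((Dr)^\varepsilon)$ whenever that term is at most one. The construction requires $B\ge B_\varepsilon$ and $\min\{D,r\}\ge C_\varepsilon\ln(Dr)$, for constants depending only on $\varepsilon$. Under these conditions and for fixed $B$, the rate $\sqrt{Dpr/m}$ is nearly optimal up to width $r\Lambda^2$. Beyond that width, it is replaced by $r\Lambda\sqrt{D/m}$.

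## 1 Introduction

Networks with many more weights than training examples often predict well on new data. Margin bounds try to account for this by measuring the weights instead of counting them. The best known ones are proportional to the product $\Pi$ of the spectral norms, which is usually exponential in the depth. Later work replaces $\Pi$ by norms of Jacobians, which can be far smaller.

The manuscript *Nonvacuous Generalization Bounds For Deep Networks With Improved Size Dependence*, cited below as [NGB], uses both quantities. It states the rate $\sqrt{Dpr/m}$, which Li et al. (2019) obtained up to a logarithm. It reads off growth rates by setting every spectral norm to one, and then treats the Jacobian bound and $\Pi$ as the same number. This raises two questions. Does a Jacobian bound restrict a network as much as unit spectral norms do? And which of the factors $D$, $p$ and $r$ are needed?

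We show that one formula answers both. A Jacobian bound does not remove $\Pi$ from the problem. It reduces the price of $\Pi$ to its logarithm, and this logarithm decides how much of the width a network can use.

Section 2 reviews earlier work. Section 3 states the upper and lower bounds, and Section 4 evaluates them in several regimes. Sections 5 to 7 contain the discussion, conclusion and open questions. All proofs are in the Appendix.

Our contributions, for bias-free ReLU networks with globally $B$-Lipschitz sub-networks, are the following:

- We prove a generalization bound in which the width $p$ is replaced by $\min\{p,r\Lambda^2\}$. For fixed $B$, it is free of the width and logarithmic in $\Pi$.
- We prove a lower bound that matches it jointly in $D$, $p$, $r$ and $\Pi$, up to logarithms and a factor $(Dr)^\varepsilon$. It assumes $B\ge B_\varepsilon$ and $\min\{D,r\}\ge C_\varepsilon\ln(Dr)$, and it also limits every learning algorithm.
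- Under the same assumptions, wide networks with layer norms at most $1+\eta\le2$ have complexity $r(1+\eta D)\sqrt{D/m}$, up to these factors. The depth exponent therefore moves continuously from $1/2$ to $3/2$ while the Jacobian bound stays fixed.

### 1.1 Preliminaries

Let $\sigma$ be the coordinatewise ReLU. A network of depth $D\ge2$ and its sub-networks are

$$f=f_{1:D},\qquad f_{i:j}(h)=W_j\,\sigma(W_{j-1}\cdots\sigma(W_ih)),\qquad 1\le i\le j\le D.$$

Inputs lie in the unit ball of $\mathbb R^p$, and the output is a scalar. For $r\le p$ and $B,\Pi\ge1$, the class $\mathcal F=\mathcal F(D,p,r,B,\Pi)$ consists of the networks whose matrices have at most $p$ rows and columns and satisfy

$$\operatorname{rank}W_i\le r,\qquad \operatorname{Lip}(f_{i:j})\le B\ \text{ for all }i\le j,\qquad \prod_{i=1}^D\|W_i\|\le\Pi. \tag{1}$$

Lipschitz constants are Euclidean and are taken over the whole input space of the sub-network. Thus $B$ is a uniform bound on the Jacobian norms $B^{jac}_{i:j}$ of [NGB]. Taking $i=j$ gives $\|W_i\|\le B$.

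The worst-case Rademacher complexity is

$$\mathfrak R_m(\mathcal F)=\sup_{\|x_1\|,\dots,\|x_m\|\le1}\ \mathbb E\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m\xi_if(x_i),$$

where the $\xi_i$ are independent uniform signs. For labels $y_i\in\{\pm1\}$, let $\widehat L_\gamma(f)$ be the sample average of the ramp loss $\min\{1,\sigma(1-y_if(x_i)/\gamma)\}$. With probability at least $1-\delta$ over an i.i.d. sample, every $f\in\mathcal F$ satisfies (Mohri et al., 2018, Theorem 5.8)

$$\mathbb P[yf(x)\le0]\le\widehat L_\gamma(f)+\frac2\gamma\mathfrak R_m(\mathcal F)+\sqrt{\frac{\ln(1/\delta)}{2m}}. \tag{2}$$

Suppose that on every sample $\mathcal F$ can be covered by $\mathcal N(\rho)$ balls of radius $\rho$ in the empirical $L^2$ norm. Since $|f|\le B$, Dudley's bound (see Bartlett et al., 2017, Lemma A.5) gives

$$\mathfrak R_m(\mathcal F)\le\frac4{\sqrt m}+\frac{12}{\sqrt m}\int_{1/\sqrt m}^B\sqrt{\ln\mathcal N(\rho)}\,d\rho. \tag{3}$$

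### 1.2 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $[n]=\{1,\dots,n\}$. Throughout,

$$\Lambda=\min\{D,\,1+\ln\Pi\},\qquad q=\min\{p,\,r\Lambda^2\}.$$

We call $q$ the *effective width*. The symbols $C$, $c$ and $O(\cdot)$ denote absolute constants, which may change between lines. A subscript indicates what else a constant may depend on.

## 2 Related Works

### 2.1 Upper bounds for deep networks

On the class (1), the bounds of Bartlett et al. (2017) and Neyshabur et al. (2018) give $\widetilde O(\Pi\sqrt{D^3pr/m})$. Pinto et al. (2024) use the rank explicitly, but pay both $\Pi$ and the width.

Jacobians appear in the bounds of Arora et al. (2018), Nagarajan & Kolter (2019), Li et al. (2019) and Wei & Ma (2019). Li et al. count parameters and obtain $\sqrt{Dpr/m}$ times a Jacobian factor and a logarithm. Wei & Ma add up the covering errors of the layers, which costs at least $D^{3/2}$ when the layers have comparable norms. Jacot et al. (2025) remove the width for low-rank layers, but multiply the Lipschitz constants of consecutive layers.

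The closest upper bound is that of Shamir (2026). It is free of the width, applies to general Lipschitz activations, and needs only stable ranks. On our class it gives $\widetilde O(\Pi\,(Dr^2/m)^{1/4})$. We use two of its ideas. The variance caused by sampling neurons is charged to the norm that the layer dissipates, and the input is projected on principal directions. That argument pays the full product $\Pi$. We apply it to blocks of layers and connect the blocks through the Jacobian bound.

### 2.2 Lower bounds and borrowed tools

Bartlett et al. (2017) show that a factor $\Pi$ is necessary when only spectral norms are bounded. Golowich et al. (2018) and Vardi et al. (2022) show that some dependence on width is then necessary too. These lower bounds do not grow with the depth. The VC lower bound of Bartlett et al. (2019) does, but it controls neither margins nor Jacobians. We know of no earlier lower bound that grows with $\Pi$ while all Jacobians remain bounded.

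Our construction uses several known devices:

- Magen & Shamir (2023) store labels in well-separated vectors and read them with a Lipschitz map.
- Product codes decoded one axis at a time go back to Elias (1954). Decoding in small space from a stream is studied by Gupta et al. (2024).
- Meunier et al. (2022) use nonexpansive layers of the form $z-A^\top\sigma(Az)$.
- Randomized Hadamard matrices flatten vectors (Ailon & Chazelle, 2009).

## 3 A generalization bound with nearly optimal size dependence

### 3.1 The upper bound in the general case

**Theorem 1.** *For all $D\ge2$, $p\ge r\ge1$, $B,\Pi\ge1$ and $m\ge1$,*

$$\mathfrak R_m(\mathcal F)\le C\,B^3\ln^{5/2}(2BDrm)\,\sqrt{\frac{Dr\min\{p,\,r\Lambda^2\}}m}.$$

Substituting this into (2) gives a margin bound. To see where $\Lambda$ comes from, cut the network into about $\ln\Pi$ blocks, each with a bounded product of norms. Inside a block, keeping $k$ sampled neurons per layer causes an error of order $\sqrt{r/k}$, however deep the block is. Across blocks the errors add. Hence about $r\Lambda^2$ neurons per layer suffice, and each is described by $2r$ numbers.

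### 3.2 A matching lower bound

Adding the errors of the blocks looks wasteful, since independent errors should add in squares. The next theorem shows that almost nothing is wasted.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are positive constants $B_\varepsilon,C_\varepsilon,c_\varepsilon$ with the following property. Suppose that $p\ge r$, $\Pi\ge1$, $B\ge B_\varepsilon$ and $\min\{D,r\}\ge C_\varepsilon\ln(Dr)$. Then there are a set of $N$ points in the unit ball and a margin $\gamma$, with*

$$N\ge c_\varepsilon(Dr)^{-\varepsilon/2}\,Drq,\qquad\gamma\ge c_\varepsilon(Dr)^{-\varepsilon/2},$$

*such that every assignment of the values $\pm\gamma$ to these points is realized by a network in $\mathcal F$. These networks also satisfy $\|W_i\|\le\Pi^{1/D}$ for every $i$.*

The network has $K\approx\sqrt{q/r}$ memory blocks. Each block has a bounded product of norms and stores about $Drq/K$ bits, but it can return a requested bit only at amplitude about $1/K$. We therefore store in the blocks an error-correcting encoding of the labels. The $K$ weak outputs for one input form a codeword, and distinct codewords are far apart in $\ell_1$. A decoder that is Lipschitz in $\ell_1$ can then recover any of about $K$ labels at amplitude close to one.

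Holding the whole codeword in a hidden layer would make the Euclidean Jacobian as large as $\sqrt K$. With a product code, the network decodes the outputs as they arrive and holds only $O_\varepsilon(1+\ln K)$ of them at a time.

**Theorem 3.** *Under the assumptions of Theorem 2, and with its $N$ and $\gamma$, the following hold. They remain true with the extra constraint $\|W_i\|\le\Pi^{1/D}$.*

*(a) For every $m$, $\ \mathfrak R_m(\mathcal F)\ge c'_\varepsilon(Dr)^{-\varepsilon}\min\{1,\sqrt{Drq/m}\}$.*

*(b) For $m\ge N$, there is a distribution on which*

$$\mathbb E\sup_{f\in\mathcal F}\big(\mathbb P[yf(x)\le0]-\widehat L_\gamma(f)\big)\ge\tfrac14\sqrt{N/m}.$$

*(c) For $m\le N/2$, every learning algorithm has expected error at least $1/4$ on some distribution that a network in $\mathcal F$ classifies with margin $\gamma$.*

**Table 1.** Bounds on $\mathfrak R_m(\mathcal F)$ for fixed $B$, omitting logarithms of $D,p,r,m$. The last row assumes the conditions of Theorem 2 and $m\ge Drq$.

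| Source | Type | Bound |
|---|---|---|
| Bartlett et al. (2017) | upper | $\Pi\sqrt{D^3pr/m}$ |
| Pinto et al. (2024) | upper | $\Pi\,C^DDr\sqrt{p/m}$ |
| Li et al. (2019), also the rate stated in [NGB] | upper | $\sqrt{Dpr/m}$ |
| Shamir (2026) | upper | $\Pi\,(Dr^2/m)^{1/4}$ |
| Theorem 1 | upper | $\sqrt{Dr\min\{p,r\Lambda^2\}/m}$ |
| Theorem 3 | lower | $(Dr)^{-\varepsilon}\sqrt{Dr\min\{p,r\Lambda^2\}/m}$ |

## 4 Evaluation

We evaluate the bounds analytically. Assume the conditions of Theorem 2, fix $B$, and let $m\ge Drq$. We write $\approx$ for equality up to logarithms and a factor $O_\varepsilon((Dr)^\varepsilon)$.

**The rate $\sqrt{Dpr}$.** Theorems 1 and 3 give

$$\mathfrak R_m(\mathcal F)\approx\sqrt{Dpr/m}\ \ \text{ if }p\le r\Lambda^2,\qquad\mathfrak R_m(\mathcal F)\approx r\Lambda\sqrt{D/m}\ \ \text{ if }p\ge r\Lambda^2.$$

So the rate of [NGB] can be improved by the factor $\max\{1,\sqrt{p/r}/\Lambda\}$, and by essentially no more. With unit spectral norms the threshold is $p=r$. With a Jacobian bound alone it is $p=rD^2$.

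**Approximate spectral normalization.** Replace the constraint on the product in (1) by $\|W_i\|\le1+\eta$, where $0\le\eta\le1$. Both theorems apply with $\Pi=(1+\eta)^D$, for which $\Lambda$ is of order $1+\eta D$. For $p\ge rD^2$, the complexity is

$$\approx r\,(1+\eta D)\sqrt{D/m}.$$

Taking $\eta=D^{-u}$ with $0\le u\le1$ gives the depth exponent $3/2-u$.

**Sub-logarithmic depth dependence.** Theorem 3 of [NGB] grows as $\sqrt{\log D}$, but it contains an additive multiple of $pr$ that does not decay with $m$. The experiments there omit this term and report the remainder as Bound 1c. That remainder is not a valid bound. Take $\varepsilon=1/4$, $\Pi=1$ and $p=r=\lceil2C_\varepsilon\ln D\rceil$ with $D$ large. Up to powers of $\ln D$, Theorem 3(b) gives a gap of at least $D^{7/16}/\sqrt m$, while $1/\gamma$ is at most $D^{1/8}$. This excludes every bound of the form $\operatorname{poly}(p,r,\ln D)/(\gamma\sqrt m)$ for networks with spectral norms at most one.

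## 5 Discussion

Bounding the Jacobians and normalizing the layers are different restrictions. When every layer is a contraction, the layers share one budget, namely the norm of the input. Each constant factor in $\Pi$ lets the network renew this budget once. The Jacobian bound prevents the renewals from multiplying, and Theorem 2 shows that it does not prevent them from adding.

The results have limits. They concern worst-case data, and they need Jacobian bounds everywhere, not only at the training points. The factor $B^3$ is not optimized, and it is worse than the Jacobian factor of Li et al. (2019). The constant $B_\varepsilon$ grows quickly as $\varepsilon\to0$. The lower bound therefore excludes better exponents for bounds valid at every $B$, but it does not fix the exact exponent at one given $B$.

## 6 Conclusion

For ReLU networks with bounded sub-network Jacobians, the width in the rate $\sqrt{Dpr/m}$ can be replaced by $\min\{p,r\Lambda^2\}$. Under the conditions of Theorem 2, the resulting rate is optimal up to logarithms and an arbitrarily small power of $Dr$. In wide networks, the product of spectral norms then costs its logarithm.

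## 7 Future directions

Is the same formula correct when $B$ is close to one? Our decoder needs a Jacobian of order $\sqrt n$ to process a code of length $n$, so the depth exponent might depend on $B$. It would also be useful to reduce the factor $(Dr)^\varepsilon$ to a polylogarithm, and to find the analogue of the effective width for stable rank.

## References

- [NGB] Nonvacuous Generalization Bounds For Deep Networks With Improved Size Dependence. Manuscript.
- N. Ailon, B. Chazelle. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. SIAM J. Comput., 2009.
- S. Arora, R. Ge, B. Neyshabur, Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. ICML, 2018.
- P. Bartlett, D. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. NeurIPS, 2017.
- P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR, 2019.
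- P. Elias. Error-free coding. IRE Trans. Inf. Theory, 1954.
- N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. COLT, 2018.
- M. Gupta, V. Guruswami, M. Singhal. Tight bounds for stream decodable error-correcting codes. Preprint, 2024.
- A. Jacot, S. H. Choi, Y. Wen. How DNNs break the curse of dimensionality: compositionality and symmetry learning. ICLR, 2025.
- X. Li, J. Lu, Z. Wang, J. Haupt, T. Zhao. On tighter generalization bounds for deep neural networks: CNNs, ResNets, and beyond. arXiv:1806.05159, 2019.
- R. Magen, O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. NeurIPS, 2023.
- L. Meunier, B. Delattre, A. Araujo, A. Allauzen. A dynamical system perspective for Lipschitz neural networks. ICML, 2022.
- M. Mohri, A. Rostamizadeh, A. Talwalkar. Foundations of Machine Learning, 2nd ed., 2018.
- V. Nagarajan, J. Z. Kolter. Deterministic PAC-Bayesian generalization bounds for deep networks via generalizing noise-resilience. ICLR, 2019.
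- B. Neyshabur, S. Bhojanapalli, N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. ICLR, 2018.
- A. Pinto, A. Rangamani, T. Poggio. On generalization bounds for neural networks with low rank layers. arXiv:2411.13733, 2024.
- O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.
- G. Vardi, O. Shamir, N. Srebro. The sample complexity of one-hidden-layer neural networks. NeurIPS, 2022.
- R. Vershynin. High-Dimensional Probability, 2018.
- C. Wei, T. Ma. Data-dependent sample complexity of deep neural networks via Lipschitz augmentation. NeurIPS, 2019.

## A Appendix

### A.1 Additional Lemmas

The first lemma serves the upper bound. The other four serve the lower bound.

**Lemma A1 (sampling a layer).** *Let $W\ne0$ have rank at most $r$, norm at most $B$ and at most $p$ columns. Let $U$ have between $1$ and $r$ orthonormal columns, lying in the domain of $W$. For an integer $k\ge4r$, put*

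$$\theta=2r/k,\qquad F(u)=W\sigma(u),\qquad\Psi(u,u')=\|u-u'\|^2+2\theta\|u\|^2.$$

*There is a random map $\widehat F$ from the range of $U$ to the range of $W$ such that*

$$\mathbb E\,\Psi(\widehat F(u),F(u'))\le\|W\|^2\,\Psi(u,u'). \tag{4}$$

*It has the form $\widehat F(Uz)=Az+\sum_cv_c\,\sigma(\langle w_c,z\rangle)$, with at most $\min\{k,p\}$ terms and with $\|A\|\le B$, $\|w_c\|\le1$, $\|v_c\|\le rB$.*

**Proof.** Draw coordinates $c_1,\dots,c_k$ independently with probabilities

$$\pi_c=\frac{\|We_c\|^2}{2\|W\|_F^2}+\frac{\|U^\top e_c\|^2}{2\|U\|_F^2},\qquad\text{and set}\quad\widehat F(u)=Wu+\frac1k\sum_{l=1}^k\frac{We_{c_l}}{\pi_{c_l}}\,\sigma(-u_{c_l}).$$

Since $\sigma(u)=u+\sigma(-u)$, we have $\mathbb E\widehat F(u)=F(u)$. Let $\nu=\|\sigma(-u)\|^2$. Then

$$\mathbb E\|\widehat F(u)-F(u)\|^2\le\frac{2\|W\|_F^2}k\,\nu\le\theta\|W\|^2\nu,\qquad\|F(u)\|^2\le\|W\|^2(\|u\|^2-\nu).$$

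The left side of (4) is therefore at most $\|W\|^2\big(\Psi(u,u')-2\theta\nu+(1+2\theta)\theta\nu\big)$. As $\theta\le1/2$, this proves (4).

For the form of $\widehat F$, take $A=WU$, merge repeated coordinates, and normalize each nonzero $w_c=-U^\top e_c$. The AM–GM inequality gives $\|We_c\|\,\|U^\top e_c\|/\pi_c\le\|W\|_F\|U\|_F\le rB$, which bounds $\|v_c\|$. ∎

**Circuits.** A *circuit* is a bias-free ReLU network with any number of outputs. Its *cost* is the product of its spectral norms. Its width and rank are the largest dimension and the largest rank among its matrices. Circuits are positively homogeneous, and positive scalars can be moved between their layers. This gives three rules:

- Composing circuits, by merging the adjacent linear maps, at most multiplies their costs. It does not increase the largest width or rank.
- Circuits of equal depth can run side by side on separate inputs. The cost is at most the largest of their costs, and widths and ranks at most add. Duplicating an input costs $\sqrt2$.
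- Nonnegative values can be carried through extra layers by identity matrices.

**Lemma A2 (cascades of cost one).** *Let $Z\subset\mathbb R^\nu$ be a finite set of vectors of norm at most $R$, and let $\omega\ge R\sqrt{2\ln(4\nu|Z|)}$. Let $A_1,\dots,A_T\in\mathbb R^{w\times\nu}$ have norm at most one, and put $P_t(z)=z-A_t^\top\sigma(A_tz)$. There is a circuit of cost at most $1$, depth $T+1$, width at most $w+2\nu$ and rank at most $\nu+1$ that maps $(z,\omega)$ to $(P_T\cdots P_1z,\omega)$ for all $z\in Z$.*

**Proof.** With $h=\sigma(A_tz)$ we have $\|P_tz\|^2=\|z\|^2-2\|h\|^2+\|A_t^\top h\|^2\le\|z\|^2$. So at most $|Z|$ vectors reach stage $t$, and each has norm at most $R$. Put $S_t=(I-A_t^\top A_t)^{1/2}$.

Let $\nu'$ be the least power of two exceeding $\nu$, so that $\nu'\le2\nu$. Form an isometry $Q_t:\mathbb R^{\nu+1}\to\mathbb R^{\nu'}$ from $\nu+1$ columns of the normalized Hadamard matrix. Make its last column the constant positive one, and give the others independent random signs. By Hoeffding's inequality, a given coordinate of $Q_t(S_tz,\omega)$ is negative with probability at most $e^{-\omega^2/(2R^2)}$. By a union bound, we can fix the signs so that $Q_t(S_tz,\omega)\ge0$ for all $z$ reaching stage $t$.

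The map $J_t(z,\omega)=(-A_tz,\ Q_t(S_tz,\omega))$ is a linear isometry. On these vectors,

$$J_t^\top\sigma(J_t(z,\omega))=\big(-A_t^\top\sigma(-A_tz)+z-A_t^\top A_tz,\ \omega\big)=(P_tz,\omega).$$

Use the matrices $J_1,\ J_2J_1^\top,\dots,\ J_TJ_{T-1}^\top,\ J_T^\top$. ∎

An *address* is a vector $a=(a_0,\dots,a_d)\in\{0,1\}^{d+1}$ with $a_0=1$. We divide its remaining coordinates into fields. The first two fields are $t\in\{0,1\}^\tau$ and $j\in\{0,1\}^\beta$. Put $T=2^\tau$ and $M=2^\beta$.

**Lemma A3 (a table).** *Let $s\le M$, and let $\Theta_t(j)\in\{0,1\}^s$ be arbitrary. There is a circuit that maps every address to $\Theta_t(j)$. It has cost $O(d^7\sqrt M)$, depth $T+O(1)$, width $O(dM)$ and rank $O(s+d)$.*

**Proof.** Multiply each entry of each $\Theta_t(j)$ by an independent random sign, obtaining $\widetilde\Theta_t(j)$. For $S\subseteq[\beta]$, let $\chi_S(j)=(-1)^{\langle1_S,j\rangle}$, and expand

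$$\widetilde\Theta_t(j)=\sum_S\chi_S(j)\,\vartheta_{t,S},\qquad\vartheta_{t,S}=\frac1M\sum_j\chi_S(j)\,\widetilde\Theta_t(j).$$

We can fix the signs so that

$$\big\|[\vartheta_{t,S}]_S\big\|\le C\sqrt d\ \text{ for all }t,\qquad|\langle\vartheta_{t',S},\widetilde\Theta_t(j)\rangle|\le3\sqrt d\ \text{ for all }t'\ne t,\ S,\ j. \tag{5}$$

For the first bound, an $s\times M$ matrix with independent centered entries in $[-1,1]$ has norm at most $C(\sqrt s+\sqrt M+v)$ with probability at least $1-2e^{-v^2}$ (Vershynin, 2018, Theorem 4.4.5). The Walsh transform above divides this norm by $\sqrt M$. Take $v^2=d+3$ and a union bound over $t$.

For the second bound, condition on $\widetilde\Theta_t$. The inner product is a sum of $sM\le M^2$ independent centered terms, each of size at most $1/M$. Apply Hoeffding's inequality and a union bound over at most $4^d$ cases. Each of the two bounds fails with probability less than $0.1$.

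For integers $0\le u\le\beta$, we have $(-1)^u=\sum_{h=-1}^{\beta-1}c_h\sigma(u-h)$, where $c_{-1}=1$, $c_0=-3$ and $c_h=4(-1)^{h+1}$ for $h\ge1$. For each $t'\in\{0,1\}^\tau$, let $V_{t'}$ have columns $c_h\vartheta_{t',S}$, and define $U_{t'}$ by

$$(U_{t'}a)_{S,h}=\langle1_S,j\rangle-h-(d+2)\operatorname{Ham}(t,t').$$

Here $\operatorname{Ham}$ is the Hamming distance, and the right side is linear in $a$ because $a_0=1$. The matrix $U_{t'}$ has at most $M(d+1)$ rows, each of norm $O(d^2)$. By (5), $\|V_{t'}\|=O(d)$. For $t'=t$ we have $V_t\sigma(U_ta)=\widetilde\Theta_t(j)$. For $t'\ne t$, all entries of $U_{t'}a$ are at most $-1$.

Let $\lambda=cd^{-3}$ for a small absolute constant $c$, and put

$$A_{t'}=\lambda\,\big[\,M^{-1/2}U_{t'},\ -V_{t'}^\top\big].$$

Then $\|A_{t'}\|\le1$. Apply the maps $P_{t'}$ in any fixed order to $(a,0)\in\mathbb R^{d+1+s}$. Nothing changes before $t'=t$. At that stage the vector becomes

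$$\big(a',\ \lambda^2M^{-1/2}\widetilde\Theta_t(j)\big),\qquad\|a'-a\|=\lambda^2M^{-1}\|U_t^\top\sigma(U_ta)\|=O(\lambda^2d^4).$$

At every later stage, (5) shows that each preactivation is at most

$$\lambda M^{-1/2}\big(-1+O(\lambda^2d^6)+12\lambda^2\sqrt d\big)<0.$$

So nothing changes afterwards either.

Lemma A2 implements this cascade with $\omega=O(d)$, which we supply as a multiple of $a_0$. Multiply the last $s$ coordinates of the cascade's vector by $\lambda^{-2}\sqrt M$ and take absolute values. The result is $\Theta_t(j)$, at cost $O(d\lambda^{-2}\sqrt M)$. ∎

**The code.** Let $n\ge8$ be a power of two, and put $n'=n/8$. The Gilbert–Varshamov bound gives a map $E:\{0,1\}^{n'}\to\{0,1\}^n$ whose codewords are at Hamming distance at least $n/4$ from one another.

For an array $\mu:[n']^L\to\{0,1\}$, define $E^L\mu:[n]^L\to\{0,1\}$ by applying $E$ to all lines along axis $L$, then along axis $L-1$, and so on down to axis $1$. Every line of $E^L\mu$ along axis $1$ is a codeword $E(b)$. Replacing each such line by the bit $b_{i_1}$ gives $E^{L-1}\mu(i_1,\cdot)$. We call this a *round* with digit $i_1$. After $L$ rounds, the bit $\mu(i_1,\dots,i_L)$ remains.

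In an address, a digit $i\in[n']$ is stored as a field holding the basis vector $e_i\in\{0,1\}^{n'}$.

**Lemma A4 (a memory block).** *Suppose the address also holds $L'$ digits $i'=(i'_1,\dots,i'_{L'})$, and that $s=n^{L'}\le M$. For every Boolean function $b(t,j,i')$, there is a circuit $g:\mathbb R^{d+1}\to[0,\infty)$ that equals $b(t,j,i')$ on these addresses and satisfies*

$$\operatorname{Lip}(g)\le6d,\qquad\operatorname{cost}(g)\le C_nd^{C}\,128^{L'}\sqrt{M/s}.$$

*Its depth is at most $T+C_n(L'+1)$, its width at most $C_ndM$, and its rank at most $C_n(s+d)$.*

**Proof.** *Step 1: decoding one codeword.* For $\mu\in\{0,1\}^{n'}$ and $i\in[n']$, define the unit vector

$$\zeta(\mu,i)=2^{-1/2}\big(n^{-1/2}(2E(\mu)-\mathbf 1),\ e_i\big).$$

Distinct vectors of this kind have inner product at most $3/4$. For each $\zeta=\zeta(\mu,i)$ with $\mu_i=1$, take the single row $w_\zeta=\frac12(\zeta,-\frac78,-1)$, which has norm less than one. Run the cascade of these rows on $z=(\zeta^*,1,0)$, where $\zeta^*=\zeta(\mu^*,i^*)$.

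The product $\langle w_\zeta,z\rangle$ equals $1/16$ if $\zeta=\zeta^*$, and it is at most $-1/16$ otherwise. If the matching row is present, it changes $z$ to $z-w_{\zeta^*}/16$. All other rows stay inactive, because $\langle w_\zeta,w_{\zeta^*}\rangle>0$. The last coordinate thus ends at $\mu^*_{i^*}/32$. By Lemma A2, a circuit of cost at most $32$, width $O(n)$ and depth at most $C_n$ maps $(\zeta^*,1,0,\omega_n)$ to $\mu^*_{i^*}$, for a constant $\omega_n$.

*Step 2: one round.* The input of this circuit is $\sqrt2\,(E(\mu^*)/\sqrt n,0)$ plus a linear function of the address. Let $\Gamma=\Gamma_n\ge1$ bound the norm of that function.

Suppose $y\in\{0,1\}^{ns'}$ consists of $s'$ codewords, and let $y'\in\{0,1\}^{s'}$ be the result of a round. A linear map of norm at most $2\sqrt2$ sends $(y/\sqrt{ns'},\Gamma a)$ to the $s'$ circuit inputs, each divided by $\sqrt{s'}$, together with $\Gamma a$. Run the $s'$ circuits side by side and carry $\Gamma a$ along. This implements

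$$(y/\sqrt{ns'},\ \Gamma a)\mapsto(y'/\sqrt{s'},\ \Gamma a)$$

with cost at most $128$ and width $O(ns'+d)$.

Now apply Lemma A3 to $\Theta_t(j)=E^{L'}b(t,j,\cdot)$. Divide its output by $\sqrt s$, carry $\Gamma a$ beside it, and perform $L'$ rounds. We obtain a circuit $F$ that equals $b$ on the given addresses and has cost at most $C_nd^7128^{L'}\sqrt{M/s}$.

*Step 3: making the circuit Lipschitz.* For $x\in\mathbb R^{d+1}$, define $\bar x_0=\sigma(x_0)$ and $\bar x_l=\sigma(3x_l-x_0)-\sigma(3x_l-2x_0)$ for $l\ge1$. Put

$$\phi(x)=\sigma\Big(x_0-3\sum_{l=1}^d\big|\,|x_l-x_0/2|-x_0/2\,\big|\Big),\qquad g(x)=\min\{\sigma(F(\bar x)),\ \phi(x)\}.$$

The maps $x\mapsto\bar x$ and $\phi$ are circuits of constant depth, width $O(d)$ and cost $O(d^C)$. So $g$ has the stated size and cost. On an address, $\bar a=a$ and $\phi(a)=1$, so $g(a)=b$.

If $\phi(x)>0$, then $x_0>0$, and each $x_l$ is at distance less than $x_0/3$ from $0$ or from $x_0$. Hence $\bar x=x_0a$ for a Boolean vector $a$ that is locally constant in $x$. Since $\phi(x)\le x_0$, near such a point

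$$g(x)=\min\{\kappa x_0,\ \phi(x)\},\qquad\kappa=\min\{1,\sigma(F(a))\}\in[0,1].$$

Everywhere else $g=0$. As $g$ is continuous and $\operatorname{Lip}(\phi)\le1+3\sqrt2\,d\le6d$, it follows that $\operatorname{Lip}(g)\le6d$. ∎

**The streaming decoder.** Suppose the address holds $L<d$ further digits $i_1,\dots,i_L$, and let $K=n^L$. For $x\in\mathbb R^{d+1}$, let $x_{l,i}$ denote coordinate $i$ of the field that stores digit $i_l$. Fix $0<\alpha\le1/(7d^2K)$, put $\alpha_l=(n/8)^l\alpha$, and define for $y\in\mathbb R^n$

$$G_l(y,x)=\frac12\max_{(\mu,i):\,\mu_i=1}\sigma\Big(\frac n4\,\alpha_{l-1}x_{l,i}-\big\|y-\alpha_{l-1}x_0E(\mu)\big\|_1\Big).$$

The *state* consists of $x$ and registers $y^{(0)},\dots,y^{(L)}\in\mathbb R^n$. Let $g_v$, for $v\in[n]^L$, be $6d$-Lipschitz functions. Go through $v=(v_1,\dots,v_L)$ in lexicographic order with $v_1$ changing fastest, and set $v_{L+1}=1$. For each $v$, perform the following *steps*:

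1. *Write:* set $y^{(0)}_{v_1}\leftarrow\alpha g_v(x)$.
2. *Merge:* for each $l\in[L]$ with $v_1=\dots=v_l=n$, in increasing order, set $y^{(l)}_{v_{l+1}}\leftarrow G_l(y^{(l-1)},x)$ and then $y^{(l-1)}\leftarrow0$.

There are $K$ writes, and $n^{L-l}$ merges at level $l$.

**Lemma A5 (streaming).** *(a) If $x=a$ is an address with these digits and $(g_v(a))_v=E^L\mu$, then at the end $y^{(L)}_1=\alpha_L\,\mu(i_1,\dots,i_L)$.*

*(b) Every composition of consecutive steps is $(2\sqrt n+2)$-Lipschitz on the whole state space.*

**Proof.** (a) Suppose $y=\alpha_{l-1}E(\mu^*)$. In $G_l(y,a)$, the term indexed by $(\mu^*,i_l)$, if present, equals $\frac n4\alpha_{l-1}$. All other terms vanish, by the distance of the code. Thus $G_l(y,a)=\alpha_l\mu^*_{i_l}$. By induction, the merges at level $l$ perform round $l$ at amplitude $\alpha_l$.

(b) Run the same steps from two states, and let $\Delta$ denote differences between the runs. The vector $\Delta x$ never changes. From the definition of $G_l$,

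$$|\Delta G_l|\le\tfrac12\|\Delta y^{(l-1)}\|_1+n^l\alpha\|\Delta x\|.$$

For each $0\le l\le L$, consider the potential

$$\Phi_l=\sum_{h\le l}2^{h-l}\|\Delta y^{(h)}\|_1.$$

A write increases $\Phi_l$ by at most $6d\alpha\|\Delta x\|$. A merge at level $h\le l$ removes the term $2^{h-1-l}\|\Delta y^{(h-1)}\|_1$, and adds at most the same amount plus $n^h\alpha\|\Delta x\|$. A merge at a level $h>l$ cannot increase $\Phi_l$. The total increase is therefore at most $(6d+L)K\alpha\|\Delta x\|\le\|\Delta x\|/d$. Hence

$$\|\Delta y^{(l)}_{\rm end}\|\le\sqrt n\sum_{h\le l}2^{h-l}\|\Delta y^{(h)}_{\rm start}\|+\frac{\|\Delta x\|}d.$$

Take the $\ell_2$ norm over the $L+1\le d$ levels. Convolution with $(1,\frac12,\frac14,\dots)$ has norm at most $2$, so $\|\Delta y_{\rm end}\|\le2\sqrt n\,\|\Delta y_{\rm start}\|+\|\Delta x\|$. Adding the unchanged $\Delta x$ proves (b). ∎

### A.2 Proofs of the theorems

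#### A.2.1 Proof of Theorem 1

Fix a sample and a radius $\rho\in[m^{-1/2},B]$, and let $\ell=\ln(2BDrm)$. We construct a cover of radius $\rho$.

*Blocks.* If some run of consecutive layers has norm product below $\rho/B^2$, then $|f|\le\rho$, and the zero function covers $f$. Assume that no such run exists.

Split layers $2,\dots,D$ into blocks, closing a block as soon as its norm product exceeds $e$. Every block then has product at most $eB$. If there are $K'$ blocks, then $\Pi\ge e^{K'-1}(\rho/B^2)^2$, where the last factor accounts for $W_1$ and the final block. Since also $K'\le D$,

$$K'\le K:=\Lambda+2\ln(B^2/\rho)\le C\Lambda\ell.$$

Set $k=\lceil2r(24B^3K/\rho)^2\rceil$ and $\theta=2r/k$.

*The compressed network.* The preactivations of $f$ are $u_1=W_1x$ and $u_i=F_i(u_{i-1})$, where $F_i(u)=W_i\sigma(u)$. Let the columns of $U_i$ be an orthonormal basis of the range of $W_i$, with $U_D=1$. We describe each preactivation by its coordinates in this basis, padded with zeros to length $r$.

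Replace $W_1$ by $W_1P$, where $P$ projects on the top $\min\{k,p\}$ eigenvectors of $\frac1m\sum_ix_ix_i^\top$. This matrix has trace at most one, so its remaining eigenvalues are at most $1/k$. The mean squared error on the sample is therefore at most $\|W_1\|_F^2/k\le B^2\theta$. For $i\ge2$, replace $F_i$ by an independent map $\widehat F_i$ from Lemma A1, applied with $U=U_{i-1}$.

In these coordinates, the compressed network has at most $3Dr\min\{k,p\}$ parameters, each of size at most $rB$. Round them to a grid whose mesh is inverse polynomial in $B,D,k$ and $m$. Since $\|W_i\|\ge\rho/B^2$, the mesh can be chosen independently of $f$ so that the first layer has root mean squared error at most $2B\sqrt\theta$, and the rounded maps satisfy

$$\|\widetilde F_i(u)-\widehat F_i(u)\|\le\frac{\sqrt\theta}D\,\|W_i\|\,\|u\|. \tag{6}$$

All rounded networks belong to one finite family, whose cardinality has logarithm at most $C\ell Dr\min\{k,p\}$.

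*Error in one block.* Let $\|\cdot\|_*$ be the $L^2$ norm over both the sample point and the random choices. Feed the same input $\tilde u$, produced by the earlier compressed layers, to the compressed block and to the original block. Track $(\mathbb E\Psi)^{1/2}$ along the two trajectories, where $\mathbb E$ also averages over the sample. This quantity starts at $\sqrt{2\theta}\,\|\tilde u\|_*$.

By (4), sampling layer $i$ multiplies it by at most $\|W_i\|$. By (6), rounding then adds at most

$$\sqrt{1+2\theta}\,\frac{\sqrt\theta}D\,\|W_i\|\,\|u\|_*\le\frac{\|W_i\|}D\,(\mathbb E\Psi)^{1/2},$$

where $u$ and $\Psi$ are taken before the layer. So the two block outputs differ by at most

$$(1+1/D)^D\cdot eB\cdot\sqrt{2\theta}\,\|\tilde u\|_*\le4eB\sqrt\theta\,\|\tilde u\|_*. \tag{7}$$

*Error across blocks.* We show by induction that the error is at most $\rho$ after the first layer and after every block. It holds after the first layer, since $2B\sqrt\theta\le\rho$. If it holds before a given block, the compressed inputs to that block and to all earlier ones satisfy $\|\tilde u\|_*\le B+\rho\le2B$.

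Replace the first layer and the blocks by their compressed versions one at a time, from first to last. Each new error passes only through original layers, which form a $B$-Lipschitz map. By (7), the total error is at most

$$B\big(2B\sqrt\theta+K\cdot8eB^2\sqrt\theta\big)\le24B^3K\sqrt\theta\le\rho.$$

This completes the induction. Some outcome of the random choices is therefore within $\rho$ of $f$ on the sample, and

$$\ln\mathcal N(\rho)\le C\ell\,Dr\min\{p,\ rB^6\Lambda^2\ell^2/\rho^2\}.$$

Insert each term of the minimum into (3). The first gives $CB\ell^{1/2}\sqrt{Drp/m}$, and the second gives $CB^3\ell^{5/2}r\Lambda\sqrt{D/m}$. ∎

#### A.2.2 Proof of Theorem 2

*Parameters.* Fix a power of two $n$ with $7/\log_2n\le\varepsilon/4$. Put $\ell=\ln(Dr)$ and $H=C_\varepsilon\ell$, so that $H\le\min\{D,r\}$. We take $C_\varepsilon$ large compared with all the constants $C_n$ below. Choose

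- $s=n^{L'}$, the largest power of $n$ not exceeding $r/H$;
- $K=n^L$, the largest power of $n$ not exceeding $\max\{1,\sqrt{q/r}/H\}$;
- $M=K^2s$;
- $T$, the largest power of two not exceeding $D/(12K)$.

Since $1\le\sqrt{q/r}\le\Lambda\le D$, we have $K\le D/H$ and $M\le q/H$. In particular, $T$ is well defined. The fields $t,j,i',i$ fit in an address of length $d=\lceil C_n\ell\rceil>L$, padded with zeros. There are

$$N=TM(n')^{L+L'}=TK\cdot K^2s^2\cdot8^{-L-L'}\ge\frac{Drq}{24\,n^4H^4}\,8^{-L-L'} \tag{8}$$

such addresses. Our points are the states $(a/\sqrt{d+1},0)$, which lie in the unit ball.

*Storing the labels.* Let $b(t,j,i',i)\in\{0,1\}$ be any labelling. For each $(t,j,i')$, encode the array $b(t,j,i',\cdot)$ with $E^L$, obtaining bits $b_v(t,j,i')$ for $v\in[n]^L$. Let $g_v$ be the circuit of Lemma A4 for $b_v$. Since $\sqrt{M/s}=K$, we can take

$$\alpha=\big(C_nd^C128^{L'}K\big)^{-1}$$

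so that every $\alpha g_v$ has cost at most one and $\alpha\le1/(7d^2K)$.

Run the streaming decoder, and add a final step that outputs $2y^{(L)}_1-\alpha_Lx_0$. By Lemma A5(a) and homogeneity, the output at each of our points is

$$(2b-1)\,\alpha_L/\sqrt{d+1}. \tag{9}$$

*Turning the steps into layers.* Each $G_l$ is a fixed function of $(y,\alpha_{l-1}x)$, built from linear forms by sums, maxima and absolute values. Also $\alpha_{l-1}\le1$. So $G_l$ is a circuit whose size and cost are at most $C_n$.

To perform a write or a merge, run its circuit beside an identity copy of the state, and overwrite the appropriate coordinates in the last matrix. This is exact on nonnegative states and keeps them nonnegative. Every step, including the final one, is then a circuit of cost at most some constant $A=A_n\ge3$.

The width of each step is at most $C_ndM\le C_ndp/H\le p$, and its rank is at most $C_n(s+d)\le r$. Since $D/K\ge H$, its depth is at most

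$$T+C_n(L'+1)\le D/(6K)\le\lfloor D/(3K)\rfloor.$$

There are at most $3K$ steps. Pad them with identity layers so that each has depth at least $D/(6K)$ and the depths add up to $D$. Within each step, rescale the matrices to have equal norms. Concatenate the steps with a ReLU between consecutive ones.

*Jacobians.* Any run of layers inside one step has norm product at most $A$. Any other sub-network consists of the end of one step, a ReLU, some complete steps acting on nonnegative states, and the beginning of another step. By Lemma A5(b), every sub-network is Lipschitz with constant

$$B_\varepsilon:=A^2(2\sqrt n+2).$$

*Spectral norms.* Every matrix has norm at most $A^{6K/D}$. If $K>1$, then $K\le\Lambda/H$. This forces $\Lambda\ge2$, so $\Lambda\le2\ln\Pi$. For $H\ge12\ln A$, we obtain $A^{6K/D}\le\Pi^{1/D}$.

If $K=1$, divide every matrix by $A^{6/D}$. All norms are then at most one, no Lipschitz constant increases, and the output shrinks by the factor $A^6$. In both cases the network lies in $\mathcal F$ and satisfies $\|W_i\|\le\Pi^{1/D}$.

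*Size and margin.* By (9), the margin $\gamma$ is the same for all labellings, and

$$\gamma\ge A^{-6}\,8^{-L}K\alpha/\sqrt{d+1}\ge c_n\,\ell^{-C}\,128^{-L-L'}.$$

Since $n^{L+L'}=Ks\le Dr$, we have $128^{L+L'}\le(Dr)^{\varepsilon/4}$. The powers of $\ell$ here and in (8) are at most a constant, depending on $\varepsilon$, times $(Dr)^{\varepsilon/4}$. This gives the stated bounds on $N$ and $\gamma$. ∎

#### A.2.3 Proof of Theorem 3

(a) If $m\le N$, use $m$ of the points to get $\mathfrak R_m(\mathcal F)\ge\gamma$. Otherwise, repeat each point $h=\lfloor m/N\rfloor$ times and fill the rest of the sample with zeros. Choose the value at each point to agree with the sum of its signs. Khintchine's inequality $\mathbb E|\xi_1+\dots+\xi_h|\ge\sqrt{h/2}$ gives

$$\mathfrak R_m(\mathcal F)\ge\frac{\gamma N}m\sqrt{h/2}\ge\frac\gamma2\sqrt{N/m}.$$

Now insert the bounds on $N$ and $\gamma$.

(b) Draw $x$ uniformly from the $N$ points, and let $y$ be an independent uniform sign. Every network has $\mathbb P[yf(x)\le0]\ge1/2$. Let $S_x$ be the sum of the training labels at $x$. The network that fits the majority label at each point has

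$$\widehat L_\gamma(f)=\frac12-\frac1{2m}\sum_x|S_x|.$$

For $m\ge N$, we have $\mathbb ES_x^2=m/N$ and $\mathbb ES_x^4\le4(m/N)^2$. Hölder's inequality gives $\mathbb E|S_x|\ge\frac12\sqrt{m/N}$, and summing over $x$ proves (b).

(c) Fix a uniformly random labelling of the $N$ points, and draw $x$ uniformly from them. At least half of the points are absent from the sample, and their labels are independent of it. The expected error of any algorithm, averaged over labellings, is therefore at least $1/4$. Some labelling attains at least this average, and by Theorem 2 a network in $\mathcal F$ realizes it with margin $\gamma$. ∎
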